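# An Asymptotic Neyman–Pearson Lemma for Learners

Claude

*Autonomous unpublished manuscript*

***Abstract*—Scott and Nowak defined the learner false alarm probability as the false alarm probability of a learned classifier, averaged over the training sample. Say that a learner has size α if this quantity is at most α for every distribution and every sample size. This paper asks how powerful such a learner can be. With $n$ null examples, we find the leading term of the power that it must lose to the Neyman–Pearson (NP) test, constant included. The loss is of order $1/\sqrt{n\log n}$ at a corner of the receiver operating characteristic, and of order $1/n$ at a point of finite nonzero curvature. Conformal calibration is optimal in the second case. In the first, it loses more by an unbounded factor, as does every method that is valid under exchangeability. We then determine when one learner of size α can compete with a class of classifiers at rate $1/\sqrt{n\log n}$ for every fixed distribution. This is possible if and only if the class has no infinite Littlestone tree, and the best constant is then $e^{-1}\sqrt{(1-\alpha)/\alpha}$ for every nontrivial class.**

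***Index Terms*—Conformal prediction, learner false alarm probability, Neyman–Pearson (NP) classification, rates of convergence.**

## I. Introduction

Training a classifier and applying it to a new observation amounts to a single hypothesis test. The type I error of this test is what Scott and Nowak [1, Sec. II-C] call the *learner false alarm probability*. It can be held below a level α with no tolerance, no confidence parameter, and no knowledge of the distributions. The question of Neyman and Pearson therefore makes sense for learners: among those that meet the constraint, how large can the power be?

In this paper, we answer the question asymptotically. We first treat a single candidate classifier. We then compute the largest power attainable at a given pair of distributions. Finally, we characterize the classes of classifiers for which one learner attains the resulting rate at all pairs.

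### A. Motivation

Suppose that a detector $g$ was designed to have false alarm probability α, and that $n$ null examples are available from the site where it will be used. We want a false alarm guarantee that holds even if the design assumptions are wrong. If they are right, we want to lose as little power as possible.

The method of [1] runs constrained empirical risk minimization (NP-ERM) at a level *below* α, by an amount of order $\sqrt{\log n/n}$. It discards a correctly designed $g$ with probability tending to one. Alternatively, one can reset the threshold of $g$ to an empirical quantile, which may cost order $n^{-1/2}$ in power.

We show that it is better to leave $g$ alone unless its empirical false alarm probability is far *above* α, by about $\sqrt{\alpha(1-\alpha)\log n/n}$, and in that case to switch it off. This event is rare, but its probability grows very quickly with the true false alarm probability. It grows quickly enough to pay, on average, for every violation too small to detect.

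### B. Previous Work

NP-ERM was introduced by Cannon *et al.* [2] and developed in [1], [3]. Rigollet and Tong [4] and Tong, Feng, and Li [5] meet the false alarm constraint with high probability, by lowering the level by order $n^{-1/2}$ or more. Kalan and Kpotufe [6] find minimax rates when the null is known or a tolerance is allowed. Huang [7] studies control in expectation for linear classifiers by asymptotic methods.

The standard route to exact control in expectation is conformal calibration [8]. It is optimal among procedures that are valid for all exchangeable data; see Lehmann and Stein [9] and Tibshirani, Barber, and Ramdas [10]. The constraint in [1] concerns only independent and identically distributed (i.i.d.) data, and so it is weaker.

The closest work is that of Vovk [11], who shows that inductive conformal predictors are inadmissible under the i.i.d. constraint. The rule in our Section II is his binary inductive randomness predictor, used at a fixed level. His asymptotics for it concern levels of order $1/n$, where it improves p-values by constant factors. We show that at a fixed level it reduces the loss of power by an unbounded factor, and we prove matching lower bounds for all learners.

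Rates for each fixed distribution in standard classification were classified by Bousquet *et al.* [12] and Hanneke and Moran [13]. The rate $1/\sqrt{n\log n}$ does not occur there. We use one result of [12], stated in Appendix IV.

### C. Notation

Let $\mathcal X$ be a Polish space, and let $P=(P_0,P_1)$ be a pair of class-conditional distributions on it. A classifier is a universally measurable function $h:\mathcal X\to[0,1]$, giving the probability of an alarm. Write $P_jh=\int h\,dP_j$. The false alarm and miss probabilities are $R_0(h)=P_0h$ and $R_1(h)=1-P_1h$.

A learner $\widehat h_n$ receives $n$ independent examples from each class and may randomize. The number of class 1 examples matters only in Section IV. Our criteria are expectations, so the output can always be made binary by comparing it with one uniform random number. Fix $\alpha\in(0,1)$. A learner has *size α* if
$$\mathbb E R_0(\widehat h_n)\le\alpha\quad\text{for every pair }P\text{ and every }n.$$

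For a given pair, let $g_u$ be the randomized NP test with $P_0g_u=u$, chosen to be nondecreasing in $u$. The receiver operating characteristic (ROC) $\beta(u)=P_1g_u$ is concave. Let $a$ and $b$ be its left and right derivatives at α, so that $0\le b\le a\le1/\alpha$. The ROC has a *corner* at α if $a>b$. Finally, set
$$\sigma=\sqrt{\alpha(1-\alpha)},\qquad r_n=\frac{\sigma}{\sqrt{n\log n}}.$$
We write $x_n\sim y_n$ when $x_n/y_n\to1$.

### D. Problem Statement

We study two quantities.

**Deficiency:** The *loss* of a learner at $P$ is $\beta(\alpha)-\mathbb EP_1\widehat h_n$. The deficiency $D_n(P)$ is the infimum of this loss over learners of size α. The learner may be designed for $P$, but it must satisfy the constraint at every pair. By the NP lemma, $D_n(P)\ge0$ (see Section III).

**Excess miss probability:** Given a class $\mathcal H$, let $\beta_{\mathcal H}(P)=\sup\{P_1h:h\in\mathcal H,\ P_0h\le\alpha\}$, with $\sup\emptyset=0$. We seek one learner of size α for which
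$$\mathcal E_n(P)=\beta_{\mathcal H}(P)-\mathbb EP_1\widehat h_n$$
is small at every fixed pair. In the notation of [1], this is $\mathbb ER_1(\widehat h_n)-R_1(h^*)$ (see Section IV).

## II. Neyman–Pearson Learning With One Classifier

We begin with some binomial estimates, proved in Appendix I. Under $\Pr_p$, let $S$ be Binomial$(n,p)$, and define
$$\xi=\frac{S-n\alpha}{\sigma\sqrt{n\log n}},\qquad p_t=\alpha+tr_n.$$

*Lemma 1:* Fix $c,\epsilon,K>0$.

a) The likelihood ratio of $\Pr_{p_t}$ to $\Pr_\alpha$ is $\exp\{(1+o(1))t\xi+o(1)\}$. The $o(1)$ terms are nonrandom and uniform over $|t|\le K$.

b) For each $t$, $\Pr_{p_t}(|\xi|>1+\epsilon)=o(r_n)$. For each $|s|<1$, the event $I_s=\{|\xi-s|\le(\log n)^{-1/2}\}$ satisfies $r_n/\Pr_\alpha(I_s)\to0$.

c) There are integers $k^\pm=n\alpha\pm(1+o(1))\sigma\sqrt{n\log n}$ such that $V^+(p)=\Pr_p(S\ge k^+)$ and $V^-(p)=\Pr_p(S\le k^-)$ satisfy $V^\pm(\alpha)\sim cr_n$. Uniformly over $0\le t\le K$,
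$$V^\pm(p_{\pm t})\ge(1-o(1))\,cr_ne^t.$$

d) For large $n$, $V^+(p_t)\ge\frac12\min\{cr_ne^{t/3},1\}$ whenever $\alpha\le p_t\le1$, and $V^+(p)\ge1-\alpha$ whenever $5\alpha/4\le p\le1$.

Given a classifier $g$, let $S$ count the class 0 examples on which $g$ raises an alarm, using independent coins if $g$ is fractional. Let $k_n$ be the largest integer $k$ such that
$$p\,\Pr\nolimits_p(S<k)\le\alpha\quad\text{for all }p\in[0,1].\tag{1}$$
The *veto rule* outputs $g$ if $S<k_n$ and the zero classifier otherwise. It is essentially NP-ERM over $\{g,0\}$, with a particular tolerance. Put $\rho_n=\Pr_\alpha(S\ge k_n)$.

*Theorem 1:* The veto rule has size α. For every pair with $R_0(g)\le\alpha$,
$$\mathbb ER_1(\widehat h_n)-R_1(g)\le\rho_nP_1g.$$
Moreover,
$$\rho_n\sim\frac{r_n}{e\alpha}=\frac1e\sqrt{\frac{1-\alpha}{\alpha\,n\log n}},\qquad \frac{k_n}n-\alpha\sim\sigma\sqrt{\frac{\log n}n}.$$

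*Proof:* The first claim is (1). The second holds because $\Pr_p(S\ge k_n)$ increases with $p$.

Apply Lemma 1 with $c=(1+\epsilon)/(e\alpha)$, and with $K$ such that $\alpha ce^{t/3}\ge2t$ for $t\ge K$. We check that $k^+$ satisfies (1) for large $n$. The case $p\le\alpha$ is trivial, and d) covers $p\ge5\alpha/4$. For $p=p_t$ in between, we have
$$\alpha V^+(p)\ge tr_n.$$
This follows from c) and $e^{t-1}\ge t$ when $t\le K$, and from d) when $t\ge K$. Hence $p(1-V^+(p))\le p-tr_n=\alpha$.

Thus $k_n\ge k^+$, and $\limsup\rho_n/r_n\le1/(e\alpha)$. The matching lower bound is Corollary 1 below, whose proof does not use this theorem. Finally, $k_n$ eventually lies between the values of $k^+$ for $c=(1\pm\frac12)/(e\alpha)$, which gives the last claim. □

## III. The Most Powerful Learner of Size α

### A. Corners of the ROC

Define
$$\kappa(a,b)=\inf\{a(A+C)-bB\},$$
where the infimum is over $A,B,C\ge0$ and $s\in[-1,1]$ such that
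$$Ae^t+Ce^{-t}-Be^{st}\ge t\quad\text{for all }t\in\mathbb R.\tag{2}$$

*Theorem 2:* For every pair $P$,
$$\lim_{n\to\infty}\sqrt{n\log n}\;D_n(P)=\kappa(a,b)\sqrt{\alpha(1-\alpha)}.$$

The variables in (2) describe a learner that modifies $g_\alpha$. It withdraws expected false alarm mass $Ar_n$ on the rare samples with $\xi\approx1$, and $Cr_n$ on those with $\xi\approx-1$. It spends extra mass $Br_n$ on samples with $\xi\approx s$. Withdrawing costs $a$ per unit and spending earns $b$. Condition (2) is the size constraint at $p_t$.

*Proposition 1:* We have $(a-b)/e\le\kappa(a,b)\le\min\{a-b,\,a/e\}$. If $a\ge e^2b$, then $\kappa(a,b)=a/e$.

*Proof:* The upper bounds come from $e^t-1\ge t$ and $e^{t-1}\ge t$. Setting $t=0$ and $t=1$ in (2) gives $A+C\ge B$ and $A+C\ge1/e+B/e^2$. So the objective is at least $(a-b)(A+C)\ge(a-b)/e$. It is also at least $a/e+(a/e^2-b)B$. □

The upper bound of Theorem 2 is proved in Appendix II. All of our lower bounds rest on the following construction.

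Unless β is linear in a neighborhood of α, we may take $g_\alpha$ to be the indicator $\mathbb I_G$ of a set $G$. Define
$$W_-(h)=\int_G(1-h)\,dP_0,\qquad W_+(h)=\int_{G^c}h\,dP_0,$$
$$P_0^p=p\,P_0(\cdot\mid G)+(1-p)\,P_0(\cdot\mid G^c).$$
Let $\mathbb E_p$ denote expectation when the training sample comes from $(P_0^p,P_1)$. Inside an expectation, $W_\pm$ means $W_\pm(\widehat h_n)$. Likelihood ratios between these models are those of the binomial count $S$ of class 0 examples in $G$.

*Lemma 2:* Every classifier $h$ satisfies
$$\beta(\alpha)-P_1h\ \ge\ 2\beta(\alpha)-\beta(\alpha-W_-)-\beta(\alpha+W_+)\ \ge\ aW_--bW_+.\tag{3}$$
Every learner of size α satisfies, for all $p$,
$$\frac p\alpha\,\mathbb E_pW_--\frac{1-p}{1-\alpha}\,\mathbb E_pW_+\ge p-\alpha.\tag{4}$$
In particular, $\mathbb E_\alpha W_+\le\mathbb E_\alpha W_-$, and the loss at $P$ is at least $(a-b)\mathbb E_\alpha W_-$.

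*Proof:* Write $h=\min(h,\mathbb I_G)+\max(h,\mathbb I_G)-\mathbb I_G$. The first two classifiers have false alarm probabilities $\alpha-W_-$ and $\alpha+W_+$. The definition and concavity of β now give (3). Inequality (4) is the size constraint at $(P_0^p,P_1)$. □

*Proof of the lower bound in Theorem 2:* Since $\kappa(a,a)=0$, assume $a>b$. Take any learner of size α, and any subsequence along which its loss divided by $r_n$ has a finite limit $\ell$. It suffices to show that $\ell\ge\kappa(a,b)$.

By Lemma 2, $\mathbb E_\alpha W_\pm=O(r_n)$. Pass to a further subsequence along which the measures
$$J\mapsto r_n^{-1}\,\mathbb E_\alpha\big[W_\pm\mathbb I_{\{\xi\in J\}}\big],\qquad J\subset[-2,2],$$
converge weakly to measures $m_\pm$. By Lemma 1b), the limits are supported on $[-1,1]$, and their total masses are $|m_\pm|=\lim\mathbb E_\alpha W_\pm/r_n$. So (3) gives $\ell\ge a|m_-|-b|m_+|$.

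Now fix $t$, set $p=p_t$ in (4), and divide by $r_n$. By Lemma 1b), the event $|\xi|>2$ contributes $o(1)$. Off this event, the likelihood ratio is $e^{t\xi}+o(1)$ uniformly. Therefore
$$\int e^{st}\,m_-(ds)-\int e^{st}\,m_+(ds)\ge t.$$
Move the mass of $m_-$ to $\{-1,1\}$, preserving its mean, and collapse $m_+$ to its mean. Since $s\mapsto e^{st}$ is convex, the inequality survives for every $t$. This is a solution of (2) with $A+C=|m_-|$ and $B=|m_+|$. □

*Corollary 1:* Let $x_0\ne x_1$, $P_0=\alpha\delta_{x_1}+(1-\alpha)\delta_{x_0}$, and $P_1=\delta_{x_1}$. Every learner of size α has $\mathbb ER_1(\widehat h_n)\ge(1-o(1))\,r_n/(e\alpha)$ at this pair.

*Proof:* Here $\beta(u)=\min(1,u/\alpha)$, so $a=1/\alpha$ and $b=0$. □

At this pair, the veto rule for $g=\mathbb I_{\{x_1\}}$ has expected miss probability exactly $\rho_n$. This completes the proof of Theorem 1, and shows that no learner improves its constant.

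### B. Comparison With Conformal Calibration

*Proposition 2:* Suppose that a learner raises an alarm with probability at most α whenever the class 0 examples and the test point are exchangeable and independent of the class 1 examples. At any pair with $a>b$, its loss is at least
$$(1-o(1))\,\frac{(a-b)\,\sigma}{\sqrt{2\pi n}}.$$

*Proof:* Draw the test point from $P_0$, and let $M$ count the $n+1$ class 0 points that lie in $G$. Given $M$, these points are exchangeable. So the test point lies in $G$ with conditional probability $M/(n+1)$, while an alarm has conditional probability at most α. Hence
$$\mathbb E_\alpha W_-\ge\mathbb E\Big(\frac M{n+1}-\alpha\Big)_+\sim\frac\sigma{\sqrt{2\pi n}}.$$
Now apply Lemma 2. □

At every corner, then, exchangeable validity costs at least of order $\sqrt{\log n}$ times as much power as i.i.d. validity.

*Example 1:* The difference is visible in small samples. Take $n=19$ and $\alpha=0.103$. The maximum of $p\Pr_p(S\le3)$ is $0.1026$ (see also [11]), and $k_n=4$. The veto rule therefore accepts empirical false alarm probabilities up to $3/19\approx0.158$. At the pair of Corollary 1, its expected miss probability is $0.125$. The finite-sample bound in the preceding proof shows that no conformal method does better than $0.256$.

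### C. Smooth Points of the ROC

The advantage disappears where the ROC has finite nonzero curvature. Let $T$ be the randomized p-value of the likelihood ratio test for $P$. It is uniform under $P_0$ and has distribution function β under $P_1$.

The *conformal rule* raises an alarm when $T$ is strictly below $T_{(k)}$, its $k$th smallest value on the class 0 sample. Here $k$ is a random rounding of $\alpha(n+1)$ to an adjacent integer, with mean $\alpha(n+1)$. By exchangeability, this rule has size α.

*Theorem 3:* Suppose that $\beta(\alpha+u)=\beta(\alpha)+au-\frac12\gamma u^2+o(u^2)$ as $u\to0$. Then
$$\lim_{n\to\infty}nD_n(P)=\tfrac12\gamma\,\alpha(1-\alpha),$$
and the conformal rule attains this limit.

The proof is in Appendix III. Since β is concave, the hypothesis holds at almost every level for any given pair. Corners are exceptional levels, but they are natural ones. For example, if the posterior probability is bounded away from $1/2$, the ROC has a corner at the false alarm probability of the Bayes classifier. This is the level that links NP and standard classification in [1, Sec. V].

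## IV. Rates of Convergence for a Class

The learners of Section III are designed for one pair. We now ask for a single learner. Let $\mathcal H$ be a class of binary Borel classifiers. We make the usual separability assumption: $\mathcal H$ has a countable subclass such that every member of $\mathcal H$ is a pointwise limit of a sequence from it.

An *infinite Littlestone tree* for $\mathcal H$ [12] is an infinite complete binary tree with a point of $\mathcal X$ at each node and labels 0 and 1 on the two edges leaving each node, such that every finite path from the root agrees with some $h\in\mathcal H$.

*Theorem 4:* If $\mathcal H$ has no infinite Littlestone tree, there is a learner of size α such that, for every pair $P$,
$$\limsup_{n\to\infty}\sqrt{n\log n}\;\mathcal E_n(P)\le\frac1e\sqrt{\frac{1-\alpha}\alpha}.$$
If $\mathcal H$ has a nonconstant member, no learner of size α achieves a smaller constant.

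*Theorem 5:* If $\mathcal H$ has an infinite Littlestone tree, then for every learner of size α there is a pair $P$ with
$$\limsup_{n\to\infty}\sqrt n\;\mathcal E_n(P)>0.$$

The proofs are in Appendices IV and V. The difficulty in Theorem 4 is that the veto rule must be handed a classifier whose errors are optimal to within $o(r_n)$. This is finer than the accuracy with which those errors can be estimated.

*Example 2:* Theorem 4 applies to every finite class, including histograms and dyadic decision trees of a fixed resolution. The constant does not depend on the cardinality. It also applies to the monotone classifiers on $\mathbb N^d$, which have infinite Vapnik–Chervonenkis (VC) dimension for $d\ge2$ [12]. Theorem 5 applies to thresholds on the line and to the class of all dyadic decision trees.

*Remark 1:* The order in Theorem 5 is attained for VC classes. Let $\epsilon_n=O(n^{-1/2})$ bound the expected uniform deviation of the empirical errors. Among the classifiers $\alpha h/\max\{\alpha,\widehat R_0(h)\}$, $h\in\mathcal H$, choose one of largest empirical power, and multiply it by $\alpha/(\alpha+\epsilon_n)$. This learner has size α and $\mathcal E_n\le4\epsilon_n/\alpha$.

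## V. Conclusion

An exact bound on the learner false alarm probability need never cost more than $(1+o(1))\,e^{-1}\sqrt{(1-\alpha)/(\alpha n\log n)}$ in power at a given pair. We have found the precise cost at corners and at smooth points of the ROC. We have also found the classes for which one learner achieves this rate at every pair.

Theorems 2–5 concern fixed distributions and a fixed level. As the proof of Theorem 5 shows, the gain at a corner is paid for by lower power at nearby pairs, as with a superefficient estimator. Two questions remain. One is the exact deficiency when the ROC is differentiable at α but has no second-order expansion; there Theorem 2 gives only $o(r_n)$. The other is the transition to levels of order $1/n$.

## Appendix I: Proof of Lemma 1

a) The log likelihood ratio at $p$ is
$$(S-n\alpha)\log\frac{p(1-\alpha)}{\alpha(1-p)}-n\,\mathrm{KL}(\alpha\|p).$$
At $p=p_t$, the logarithm is $(1+o(1))tr_n/\sigma^2$, and the last term is $O(1/\log n)$.

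b) Bernstein's inequality bounds the first probability by $n^{-(1+\epsilon)^2/2+o(1)}$. The local de Moivre–Laplace theorem [18, Ch. VII] gives $\Pr_\alpha(I_s)=n^{-s^2/2+o(1)}$.

c) Choose $z$ so that the standard normal tail at $z$ equals $cr_n$. Then $z\sim\sqrt{\log n}$. Let $k^\pm$ be the integers nearest to $n\alpha\pm z\sigma\sqrt n$. Binomial and normal tails are asymptotically equivalent when $z\to\infty$ and $z^3/\sqrt n\to0$ [18, Sec. VII.6], so $V^\pm(\alpha)\sim cr_n$. The second claim follows from a).

d) Put $\tau=k^+/n-\alpha$, and let $0\le x\le\tau$. On $\{S\ge k^+\}$, the log likelihood ratio of $\alpha+x$ to α is at least its value at $S=k^+$. That value is
$$\int_0^x\frac{n(\tau-y)\,dy}{(\alpha+y)(1-\alpha-y)}\ \ge\ \frac{n\tau x}{2(\sigma^2+\tau)}=\Big(\frac12+o(1)\Big)\frac x{r_n}.$$
For $x\ge\tau$, we have $V^+(\alpha+x)\ge V^+(k^+/n)\ge\frac12$, because an integer mean of a binomial law is a median [19]. The last claim follows from Chebyshev's inequality. □

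## Appendix II: Proof of the Upper Bound in Theorem 2

Fix a solution $(A,B,C,s)$ of (2), and constants $\theta\in(0,1)$, $c>0$, and $0<\delta<\min(\alpha,1-\alpha)$. Choose $K$ such that
$$Be^{\theta K}/\theta<\alpha ce^K/4,\qquad \alpha ce^{t/3}\ge4t\ \text{ for }t\ge K.\tag{5}$$
Take $k^\pm$ and $V^\pm$ from Lemma 1.

*The learner.* Let $S$ count the alarms of $g_\alpha$ on the class 0 sample. Put $J_u=\mathbb I_{I_u}/\Pr_\alpha(I_u)$, and define two functions of $S$:
$$v=\frac{r_n}\theta(AJ_\theta+CJ_{-\theta}),\qquad w=\frac{r_n}\theta BJ_{\theta s}.$$
By Lemma 1, for large $n$ both are at most δ, and both vanish unless $k^-<S<k^+$. Let
$$d_-=\frac{g_\alpha-g_{\alpha-\delta}}\delta,\qquad d_+=\frac{g_{\alpha+\delta}-g_\alpha}\delta,\qquad h'=g_\alpha-vd_-+wd_+.$$
Then $g_{\alpha-\delta}\le h'\le g_{\alpha+\delta}$, so $h'$ is a classifier. The learner outputs $h'$ if $k^-<S<k^+$ and the class 0 sample means of $d_-$ and $d_+$ are both within $n^{-1/4}$ of 1. Otherwise, it outputs zero. For the finitely many $n$ not covered by our estimates, it always outputs zero.

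*Size.* Let the null distribution be an arbitrary $Q$, and write $Qg_\alpha=p=p_t$. If either of $Qd_\pm$ differs from 1 by more than $2n^{-1/4}$, Hoeffding's inequality shows that the output is nonzero with probability at most $2e^{-2\delta^2\sqrt n}\le\alpha$. Otherwise, uniformly in $Q$,
$$\mathbb EQ\widehat h_n\le p\big(1-V^+(p)-V^-(p)\big)-(1-o(1))\mathbb E_pv+(1+o(1))\mathbb E_pw.\tag{6}$$
There are three cases.

1) Suppose $|t|\le K$. Lemma 1a) gives $\mathbb E_pJ_u=e^{ut}+o(1)$. Applying (2) at $\theta t$ yields $\mathbb E_pv-\mathbb E_pw\ge(t-o(1))r_n$, and both expectations are $O(r_n)$. Also, $V^+(p)+V^-(p)\ge(c-o(1))r_n$. So (6) is at most $\alpha-(\alpha c-o(1))r_n<\alpha$.

2) Suppose $t\ge K$. At $t=K$, Lemma 1 and (5) give $\mathbb E_pw\le\alpha V^+(p)/4$. Since $w$ is supported on $\{S<k^+\}$ and the binomial family has monotone likelihood ratio, this inequality persists for all larger $p$. So (6) is at most $p-\alpha V^+(p)/2$. When $p\le5\alpha/4$, this is at most α by Lemma 1d) and (5). When $p\ge5\alpha/4$, the output is nonzero with probability at most $1-V^+(p)\le\alpha$.

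3) Suppose $t\le-K$. In the same way, $\mathbb E_pw\le\alpha V^-(p)/4$. So (6) is at most $\alpha(1-V^-(p))+\alpha V^-(p)/2\le\alpha$.

*Power.* Under $P$ we have $P_0d_\pm=1$, so $h'$ is rejected with probability at most $(2c+o(1))r_n$. The loss is therefore at most
$$r_n\Big(\frac{(A+C)\,P_1d_--B\,P_1d_+}\theta+2c+o(1)\Big).$$
As $\delta\to0$, we have $P_1d_-\to a$ and $P_1d_+\to b$. Let also $c\to0$ and $\theta\to1$, and take the infimum over solutions of (2). This gives $\limsup D_n(P)/r_n\le\kappa(a,b)$. □

## Appendix III: Proof of Theorem 3

Put $\psi(u)=\beta(\alpha)+au-\beta(\alpha+u)\ge0$. The conformal rule has expected power $\mathbb E\beta(T_{(k)})$. The variable $T_{(k)}-\alpha$ has mean zero, variance $(1+o(1))\sigma^2/n$, and fourth moment $O(n^{-2})$. For each $\epsilon>0$ we have $\psi(u)\le\frac12(\gamma+\epsilon)u^2+C_\epsilon u^4$. So the loss is at most $(\gamma+o(1))\sigma^2/(2n)$.

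For the lower bound, we adapt the argument of Chapman and Robbins [17]. We may assume $\gamma>0$. Then $a>0$, because β is nondecreasing, and Lemma 2 applies. By convexity, $\psi(u)\ge\gamma'u^2$ on its domain, for some $\gamma'>0$.

Consider a learner of size α with loss $O(1/n)$. By (3), the loss is at least
$$a\,\mathbb E_\alpha(W_--W_+)+\mathbb E_\alpha\psi(-W_-)+\mathbb E_\alpha\psi(W_+),\tag{7}$$
and all three terms are nonnegative. Hence $\mathbb E_\alpha W_\pm^2=O(1/n)$, and $Y=\sqrt n\,(W_--W_+)/\sigma$ satisfies $\mathbb E_\alpha Y\to0$.

Fix $\theta>0$, put $p=\alpha+\theta\sigma/\sqrt n$, and let $L$ be the likelihood ratio of $p$ to α. Then $\mathbb E_\alpha L^2=(1+\theta^2/n)^n\le e^{\theta^2}$, and $\mathbb E_\alpha L^4$ is bounded. By Cauchy–Schwarz, $\mathbb E_pW_\pm\to0$. So (4) gives $\mathbb E_pY\ge\theta-o(1)$, and thus
$$\mathbb E_\alpha[Y(L-1)]\ge\theta-o(1).$$

Fix $\delta>0$, and let $\Omega=\{\max(W_-,W_+)\le\delta\}$. Its complement has probability $O(1/n)$, and by Hölder's inequality it contributes $o(1)$ to the last expectation. Cauchy–Schwarz now gives
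$$\liminf\mathbb E_\alpha[Y^2\mathbb I_\Omega]\ge\frac{\theta^2}{e^{\theta^2}-1},$$
and the right side tends to 1 as $\theta\to0$.

Given $\epsilon\in(0,\gamma)$, take δ so small that $\psi(u)\ge\frac12(\gamma-\epsilon)u^2$ for $|u|\le\delta$. Since $W_-^2+W_+^2\ge(W_--W_+)^2$, expression (7) is at least $(\gamma-\epsilon-o(1))\sigma^2/(2n)$. □

## Appendix IV: Proof of Theorem 4

The constant cannot be improved, by Corollary 1 applied to points with $h(x_0)=0$ and $h(x_1)=1$ for some $h\in\mathcal H$. For the upper bound, let $\{h_1,h_2,\dots\}$ be the countable subclass. We use the following result.

*Lemma 3 ([12, Secs. 3 and 4]):* Suppose that a countable class has no infinite Littlestone tree. Then there are universally measurable rules $\widehat y_t$, mapping $t$ labeled points to a binary classifier, with the following property. If the points are i.i.d. from a distribution under which the infimum of the error probability over the class is zero, then the probability that $\widehat y_t$ has error exactly zero tends to one as $t\to\infty$.

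We feed these rules artificial labels, as in [13], [14], and select a frequently recurring output, as in [15]. The benchmark is a performance measure of the kind introduced in [3].

*Step 1: A target.* Fix $P$. We may assume that some $h\in\mathcal H$ has $P_0h\le\alpha$, since otherwise $\mathcal E_n\le0$. Define
$$\phi(h)=P_1h-\frac2\alpha(P_0h-\alpha)_+,\qquad\Phi=\sup_k\phi(h_k)\ge\beta_{\mathcal H}(P).$$
Call a classifier $f$ *good* if $P_0f\le\alpha$ and $P_1f\ge\Phi$.

Every sequence in $\mathcal H$ has a pointwise convergent subsequence. Otherwise, each of its subsequences would take both values infinitely often at some point, and splitting repeatedly at such points would produce an infinite Littlestone tree. So some pointwise limit $h^\circ$ of the $h_k$ has $\phi(h^\circ)=\Phi$.

If $u=P_0h^\circ\le\alpha$, put $s=1$. If $u>\alpha$, choose a rational $s\in[0,\alpha/u]$ with $1-s\le2(u-\alpha)/\alpha$. In either case, $f^\circ=sh^\circ$ is good.

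*Step 2: Random candidates.* Let $\mu=(P_0+P_1)/2$ and $d(f,f')=\mu(f\ne f')$. We identify classifiers at distance zero. Generate a random classifier $F$ as follows. Draw $t\ge1$ with probability $2^{-t}$. Apply $\widehat y_t$ to $t$ points from μ, labeled by fair coins. Multiply the result by a random number whose law charges every rational in $[0,1]$.

Given $t$ and the points, the coins agree with $h^\circ$ with probability $2^{-t}$. Lemma 3 therefore gives $q=\Pr(F=f^\circ)>0$.

Let $\mathcal A$ be the finite set of $f$ with $\Pr(F=f)\ge q/4$. We claim that for some $\delta>0$,
$$\Pr\big(d(F,f)\le\delta,\ F\notin\mathcal A\big)<q/4\quad\text{for all }f.\tag{8}$$
If not, there are events $\{d(F,f_k)\le1/k,\ F\notin\mathcal A\}$, each of probability at least $q/4$. Some value $f\notin\mathcal A$ of $F$ lies in infinitely many of them. Then $\Pr(d(F,f)\le2/k)\ge q/4$ for infinitely many $k$. This forces $f\in\mathcal A$, a contradiction.

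*Step 3: The learner.* Set $N=\lceil\log^2n\rceil$, $m=\lceil n^{3/4}\rceil$, $\epsilon=n^{-1/4}$, and $\eta=n^{-2/3}$. If $n$ is too small for the following steps, output zero.

1) Generate independent candidates $F_1,\dots,F_N$, allotting $N$ examples of each class to each. If any candidate draws $t>N$, output zero.

2) Take $m$ fresh examples of each class, and let hats denote empirical quantities on this validation sample. Retain $F_i$ if
$$\widehat P_0F_i\le\alpha+\epsilon\quad\text{and}\quad\widehat P_1F_i\ge\max_{k\le N}\widehat\phi(h_k)-4\epsilon/\alpha.$$

3) Group the retained candidates by their values on the validation sample. Let $\widetilde F$ be a member of a largest group, or zero if none is retained.

4) Apply the veto rule to $g=\alpha\widetilde F/(\alpha+2\eta)$, using the remaining $n'=n-N^2-m$ class 0 examples.

The last step uses fresh data, so the learner has size α by Theorem 1.

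*Step 4: Analysis.* By Hoeffding's inequality, (8), the bound $(1-\eta)^m\le e^{-n^{1/12}}$, and the union bound, the following all hold with probability $1-o(1/n)$.

- No candidate draws $t>N$.
- For each class, the validation means of $F_1,\dots,F_N,h_1,\dots,h_N$ are within ε of the true means.
- Two candidates agree on the validation sample if their distance is zero, and disagree if it exceeds η.
- At least $3qN/4$ candidates equal $f^\circ$.
- For each $i$, fewer than $qN/2$ candidates are both outside $\mathcal A$ and within distance δ of $F_i$.

Work on this event, with $n$ large. Since $|\widehat\phi(h_k)-\phi(h_k)|\le3\epsilon/\alpha$ for $k\le N$, all good candidates are retained. Since $\mathcal A$ is finite and $\max_{k\le N}\phi(h_k)\to\Phi$, every retained member of $\mathcal A$ is good.

The chosen group has at least $3qN/4$ members, all within distance $\eta\le\delta$ of $\widetilde F$. It therefore contains a member of $\mathcal A$, which is good. Thus $P_0\widetilde F\le\alpha+2\eta$ and $P_1\widetilde F\ge\Phi-2\eta$. It follows that $P_0g\le\alpha$ and $P_1g\ge\Phi-4\eta/\alpha$. By Theorem 1,
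$$\mathcal E_n(P)\le\rho_{n'}+4\eta/\alpha+o(1/n)=(1+o(1))\frac{r_n}{e\alpha}.\qquad\square$$

## Appendix V: Proof of Theorem 5

Suppose that a learner of size α has $\limsup\sqrt n\,\mathcal E_n(P)\le0$ for every pair. We show that doing this well at one corner forces a large loss at a nearby corner, in the manner of a constrained risk inequality [16]. Baire's theorem then yields a contradiction.

*Step 1: Staircases.* Take a finite or infinite path from the root of the tree, with points $x_1,x_2,\dots$ and labels $y_1,y_2,\dots$. The points on a path are necessarily distinct. Let $G=\{x_i:y_i=1\}$. For a pair carried by these points, write $w_i=P_0(\{x_i\})$ and $\Lambda_i=P_1(\{x_i\})/w_i$. Call the pair a *staircase* if all $w_i>0$ and
$$P_0(G)=\alpha,\qquad\inf_{y_i=1}\Lambda_i>\sup_{y_i=0}\Lambda_i.$$
For an infinite path, we also require that for all large $d$,
$$y_d=1,\qquad\sum_{i>d}w_i\le w_d^4,\qquad\Lambda_d<\Lambda_i\ \text{ whenever }i<d\text{ and }y_i=1.$$
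A staircase has $g_\alpha=\mathbb I_G$ and $a>b$. Let $\Delta_n(P)=P_1(G)-\mathbb EP_1\widehat h_n$ be the loss of the learner. Finite staircases exist, since two nodes suffice. We need two facts.

i) *Every finite staircase is a limit in total variation of infinite staircases, along which each $\Delta_n$ converges.* To see this, continue the path with labels 1. Move a small $P_0$-mass from a point of $G$ to the new points, giving the $j$th a share proportional to $2^{-5^j}$. Give the new points strictly decreasing likelihood ratios in a compact subinterval of $(b,a)$, and renormalize $P_1$.

ii) *For an infinite staircase, $\sup\{P_1h:h\in\mathcal H,\ P_0h<\alpha\}=P_1(G)$.* Indeed, for large $d$, take $h\in\mathcal H$ that follows the path through $x_{d-1}$ and has $h(x_d)=0$.

By ii), $\Delta_n=\mathcal E_n$ at an infinite staircase, so $\Delta_n=o(n^{-1/2})$ there.

*Step 2: A nearby staircase with large loss.* Fix an infinite staircase $P$, and let $d\to\infty$. Put
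$$n=\lceil w_d^{-2}\rceil,\qquad p=\frac{\alpha^2}{\alpha-\sum_{i\ge d}w_i},$$
so that $p-\alpha\sim n^{-1/2}$. In the notation of Lemma 2, let $f(u)=\mathbb E_uW_-$. That lemma gives $f(\alpha)=o(n^{-1/2})$. Define
$$H=\sqrt{\alpha p}+\sqrt{(1-\alpha)(1-p)},\qquad q=\sqrt{\alpha p}/H.$$
Then $H=1-O(1/n)$ and $q-\alpha\sim\frac12n^{-1/2}$. By (4), $f(q)\ge(\frac12-o(1))n^{-1/2}$.

Since $dP_0^q/dP_0=H^{-1}(dP_0^p/dP_0)^{1/2}$, Cauchy–Schwarz gives
$$f(q)^2\le H^{-2n}f(\alpha)f(p).$$
Hence $\sqrt n\,f(p)\to\infty$. Because $W_-\le\alpha$ and $W_+\le1-\alpha$, inequality (4) also gives $\mathbb E_p(W_--W_+)\ge-(p-\alpha)$. Thus, by (3),
$$P_1(G)-\mathbb E_pP_1\widehat h_n\ge(a-b)f(p)-b(p-\alpha).\tag{9}$$

Form a pair $P'$ from $(P_0^p,P_1)$ by moving all mass beyond $x_d$ onto $x_d$. End the path at $x_d$, and change its label to 0. Let $G'$ be the set of points still labeled 1. The choice of $p$ gives $P_0'(G')=\alpha$.

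The likelihood ratios on $G'$ exceed $\Lambda_d\alpha/p\ge a\alpha/p$. The ratio at $x_d$ is at most $\Lambda_d\alpha/p$. The remaining ratios are at most $b(1-\alpha)/(1-p)$, which is less than $a\alpha/p$ for large $d$. So $P'$ is a finite staircase, and $P'\to P$ in total variation.

The $\Lambda_i$ are bounded, so the mass moved is $O(w_d^4)=O(n^{-2})$. The move therefore changes the expected power by $O(1/n)$. Also, $P_1'(G')=P_1(G)-O(n^{-1/2})$. By (9),
$$\sqrt n\,\Delta_n(P')\to\infty.$$

*Step 3: One pair for infinitely many $n$.* Let $\mathcal K$ be the closure of the infinite staircases in total variation. It is a nonempty complete metric space. Let $\mathcal U_n$ be the set of pairs in $\mathcal K$ for which some $h\in\mathcal H$ satisfies
$$P_0h<\alpha\quad\text{and}\quad P_1h-\mathbb EP_1\widehat h_n>n^{-1/2}.$$
Each $\mathcal U_n$ is open in $\mathcal K$. Step 2, together with i) and ii), shows that $\bigcup_{n\ge N}\mathcal U_n$ is dense in $\mathcal K$ for every $N$. By Baire's theorem, some pair lies in infinitely many $\mathcal U_n$. At that pair, $\limsup\sqrt n\,\mathcal E_n\ge1$, a contradiction. □

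## References

[1] C. Scott and R. Nowak, "A Neyman–Pearson approach to statistical learning," *IEEE Trans. Inf. Theory*, vol. 51, no. 11, pp. 3806–3819, 2005.

[2] A. Cannon, J. Howse, D. Hush, and C. Scovel, "Learning with the Neyman–Pearson and min-max criteria," Los Alamos National Laboratory, Tech. Rep., 2002.

[3] C. Scott, "Performance measures for Neyman–Pearson classification," *IEEE Trans. Inf. Theory*, vol. 53, no. 8, pp. 2852–2863, 2007.

[4] P. Rigollet and X. Tong, "Neyman–Pearson classification, convexity and stochastic constraints," *J. Mach. Learn. Res.*, vol. 12, pp. 2831–2855, 2011.

[5] X. Tong, Y. Feng, and J. J. Li, "Neyman–Pearson classification algorithms and NP receiver operating characteristics," *Sci. Adv.*, vol. 4, no. 2, 2018.

[6] M. M. Kalan and S. Kpotufe, "Distribution-free rates in Neyman–Pearson classification," arXiv:2402.09560, 2024.

[7] Y. Huang, "Tightening control in Neyman–Pearson linear classification," arXiv:2607.03590, 2026.

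[8] V. Vovk, A. Gammerman, and G. Shafer, *Algorithmic Learning in a Random World*. New York: Springer, 2005.

[9] E. L. Lehmann and C. Stein, "On the theory of some non-parametric hypotheses," *Ann. Math. Statist.*, vol. 20, pp. 28–45, 1949.

[10] R. J. Tibshirani, R. F. Barber, and A. Ramdas, "Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality," arXiv:2608.27310, 2026.

[11] V. Vovk, "Inductive randomness predictors: Beyond conformal," arXiv:2503.02803, 2025.

[12] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff, "A theory of universal learning," in *Proc. ACM Symp. Theory of Computing*, 2021. Full version: arXiv:2011.04483.

[13] S. Hanneke and S. Moran, "A theory of universal agnostic learning," arXiv:2601.20961, 2026.

[14] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, "Realizable learning is all you need," in *Proc. Conf. Learning Theory*, 2022.

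[15] M. Bun, R. Livni, and S. Moran, "An equivalence between private classification and online prediction," in *Proc. IEEE Symp. Foundations of Computer Science*, 2020.

[16] L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Ann. Statist.*, vol. 24, no. 6, pp. 2524–2535, 1996.

[17] D. G. Chapman and H. Robbins, "Minimum variance estimation without regularity assumptions," *Ann. Math. Statist.*, vol. 22, pp. 581–586, 1951.

[18] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed. New York: Wiley, 1968.

[19] K. Jogdeo and S. M. Samuels, "Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation," *Ann. Math. Statist.*, vol. 39, pp. 1191–1195, 1968.
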